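\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Noisy Is a Massart Halfspace?\\ Estimating the Optimal Error from Fewer Samples than Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a halfspace in $\R^d$ with Massart noise takes $\Omega(d)$ examples. We ask how many it takes only to measure the noise, that is, to estimate the fraction of flipped labels within a fixed error $\epsilon$. We show that $O(d^{1-\Gamma})$ examples suffice, for some $\Gamma>0$, under every unknown isotropic log-concave marginal and for every noise bound $\eta<1/2$. The reason is the benign landscape found by Diakonikolas, Kontonis, Tzamos and Zarifis.

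We also determine the order of the best saving $\Gamma$, with unconditional lower bounds. It is $\epsilon^{\Theta(1)}$ for Gaussian tails, $e^{-\Theta(1/\epsilon)}$ for log-concave marginals, and zero for stretched-exponential tails. Even under the standard Gaussian, the power of $\epsilon$ depends on the noise: it tends to $2$ as $\eta\to0$ and to infinity as $\eta\to1/2$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Write $h_w(x)=\sign(\ip wx)$ for the halfspace with normal vector $w\in\R^d$. In the Massart model \cite{MN06}, the label of $x$ is given by an unknown halfspace and is then flipped with an unknown probability $\eta(x)\le\eta<1/2$. Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ20} proved that, under a broad class of marginals, a smoothed zero-one loss has no stationary points far from the line spanned by the target. Stochastic gradient descent therefore finds the target. It uses a number of examples linear in $d$, as any learner must.

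Their theorem also says something about a single number. The optimal error, although defined by a non-convex problem, is the value reached by a short gradient iteration on the population. We ask whether this number is cheaper to obtain than the vector that attains it.

\begin{definition}[Estimating Massart Noise]\label{def:problem}
Let $\F$ be a family of distributions containing members in every dimension $d\ge2$. An \emph{instance} consists of a marginal $\mathcal D_x\in\F$, a unit vector $w^*$, and a function $\eta(x)\in[0,\eta]$, all unknown. An example is a pair $(x,y)$ with $x\sim\mathcal D_x$, where $y=-h_{w^*}(x)$ with probability $\eta(x)$ and $y=h_{w^*}(x)$ otherwise. Let
\[
\opt=\E[\eta(x)]=\min_w\Pr[h_w(x)\ne y].
\]
Let $n(d)$ be the least number of examples from which $\opt$ can be estimated within $\epsilon$, with probability $2/3$, on every $d$-dimensional instance. The \emph{saving} is
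\[
\Gamma_\F(\eta,\epsilon)=\sup\{\gamma\in[0,1]: n(d)=O(d^{1-\gamma})\text{ as }d\to\infty\}.
\]
\end{definition}

A positive saving means that a vanishing fraction of a training set reveals how accurate the trained classifier will be. This is easy when the marginal is Gaussian and $\eta(x)$ is constant. In that case $\|\E[yx]\|^2=\frac2\pi(1-2\opt)^2$, and $O(\sqrt d)$ examples suffice to estimate this norm. Under Massart noise the norm no longer determines $\opt$, and $\E[yx]$ need not point along $w^*$. To our knowledge, no bound better than $O(d)$ was known, even for the Gaussian.

\subsection{Our Results}

We use the bounded distributions of \cite{DKTZ20}, with the tail condition placed on the density.

\begin{definition}[Bounded distributions with tail exponent $p$]
An isotropic distribution belongs to $\F_p(U,R)$ if its projection on every two-dimensional subspace $V$ has a density $\gamma_V$ with
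\[
\gamma_V(z)\ge1/U\quad\text{for }\|z\|\le R,\qquad \gamma_V(z)\le Ue^{-(\|z\|/U)^p}\quad\text{for all }z .
\]
\end{definition}

In the language of \cite{DKTZ20}, these are $(U,R,t)$-bounded with $t(\epsilon)=O(\log^{1/p}(2/\epsilon))$. For absolute constants $U,R$, the standard Gaussian $\mathcal N$ lies in $\F_2(U,R)$, and the family $\mathcal{LC}$ of isotropic log-concave distributions lies in $\F_1(U,R)$ \cite{LV07,KLT09}.

\begin{theorem}[Sublinear Estimation]\label{thm:upper}
Fix $p\in\{1,2\}$, $U$, $R$ and $0<\eta<1/2$. There is a constant $C$ such that the following holds for every fixed $\epsilon\in(0,1/2)$. Some algorithm draws $n=O(d^{1-1/k})$ examples, performs $O(nd)$ arithmetic operations, and estimates $\opt$ within $\epsilon$ with probability $9/10$ under every marginal in $\F_p(U,R)$. Here
\[
k=e^{C/\epsilon}\quad\text{if }p=1,\qquad k=\epsilon^{-C}\quad\text{if }p=2.
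\]
For the standard Gaussian and $\eta$ below an absolute constant, one can take $k=C\epsilon^{-2-O(1/\log(1/\eta))}$.
\end{theorem}

The same method estimates the error of a given classifier against the \emph{clean} labels, which are never observed (Corollary~\ref{cor:clean}).

In the learning theorem of \cite{DKTZ20}, changing $p$ affects only factors of $\log(1/\epsilon)$. For estimation it changes the power of $d$, and exponential tails are the exact borderline. The next two theorems hold for all estimators, efficient or not.

\begin{theorem}[The Role of the Tails]\label{thm:tails}
There are absolute constants $c,C>0$ such that, for all $\eta,\epsilon\in(0,1/2)$,
\[
\Gamma_{\mathcal N}(\eta,\epsilon)\le C\epsilon^2/\eta^2,\qquad \Gamma_{\mathcal{LC}}(\eta,\epsilon)\le Ce^{-c\eta/\epsilon}.
\]
For every $0<p<1$ there are $U,R,c_p>0$ such that $\Gamma_{\F_p(U,R)}(\eta,\epsilon)=0$ whenever $\epsilon\le c_p\eta$.
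\end{theorem}

\begin{corollary}[Log-concave Distributions]
For each fixed $0<\eta<1/2$, we have $\Gamma_{\mathcal{LC}}(\eta,\epsilon)=e^{-\Theta(1/\epsilon)}$ as $\epsilon\to0$.
\end{corollary}

For the Gaussian, the two theorems give the power $\epsilon^2$ in the limit of small noise. Since $1/\epsilon^2$ is the degree needed to approximate the sign function, one might expect this power for every $\eta$. That is false.

\begin{theorem}[The Role of the Noise]\label{thm:noise}
For every $\kappa$ there are $\eta<1/2$ and $C$ such that $\Gamma_{\mathcal N}(\eta,\epsilon)\le C\epsilon^{\kappa}$ for all $\epsilon>0$.
\end{theorem}

All of these results concern the power of $d$ at fixed accuracy. The constants hidden in Theorem~\ref{thm:upper} grow very quickly with $1/\epsilon$. We do not determine the exact power of $\epsilon$ at a given $\eta$, or whether $o(d)$ examples suffice when $p<1$.

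\subsection{Technical Overview}

Start from the vector $\E[yx]$, and from any vectors $v_1,\dots,v_r$ already built, form $\E[yx\prod_i\ip{v_i}x]$. The resulting vectors are indexed by rooted trees. They cannot be learned from $o(d)$ examples. However, their inner products can be estimated from $d^{1-\Omega(1/k)}$ examples when the trees have at most $k$ vertices.

Our structural result is that $w^*$ is close to a bounded combination of tree vectors whose size does not depend on $d$. To prove it, we run gradient descent on the population with a shrinking bandwidth and replace the sigmoid by polynomials. The landscape argument of \cite{DKTZ20} guarantees progress. The algorithm never runs this iteration. It searches over the coefficients of the combination and evaluates each candidate through the tree statistics.

Composing the polynomials naively gives trees of quasi-polynomial size in $1/\epsilon$, even for Gaussian tails. We avoid this by expanding separately in each increment of the iteration. Late increments need large trees, but they are short, so a low degree suffices for them.

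Theorem~\ref{thm:tails} follows by hiding one direction and matching moments along it. For Theorem~\ref{thm:noise} we take $w^*\propto\sum_{j=0}^m2^{-j}u_j$ with hidden directions $u_j$. We design noise under which $u_j$ is visible only through polynomials of degree at least $L$ in the direction $u_{j-1}$. The posterior overlap of $u_j$ is then about $(n/d)^{L^j}$ at most, while $\opt$ can be changed by $\Omega(2^{-m})$ along $u_m$. The main difficulty is to impose this at all scales with a bound $\eta<1/2$ that is independent of $m$.

\subsection{Related and Prior Work}

\paragraph{Learning with Massart Noise.}
Efficient learning under structured marginals began with \cite{ABHU15}, building on localization \cite{ABL17}. Polynomial dependence on $1/(1-2\eta)$ for log-concave marginals was obtained in \cite{DKTZ20,ZSA20} and improved in \cite{ZL21}. Lemma~\ref{lem:landscape} below is the argument of \cite{DKTZ20} for a different sigmoid, and the shrinking bandwidth comes from the localization literature. Testable learners \cite{GKSV25,DIKL26} certify the optimality of their output, but they also learn, so they need $\Omega(d)$ examples.

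\paragraph{Estimation without Learning.}
The closest work is that of Kong and Valiant \cite{KV18}, following Dicker \cite{Dic14}. They estimate the optimal error from $o(d)$ examples for linear regression, and for classification with a Gaussian marginal and a known link function. Their statistics are indexed by paths. They ask about more general losses and settings. In our problem the noise is an arbitrary bounded function of all $d$ coordinates, and the marginal is unknown and non-Gaussian. Testers for noiseless halfspaces \cite{MORS10,BBBY12,Har19} are based on $\|\E[yx]\|$, and $\widetilde O(\sqrt d)$ examples suffice under rotation invariance. Without distributional assumptions, testing needs a nearly linear number of examples \cite{BFH21}; see also \cite{CFH26}.

\paragraph{Borrowed Tools.}
Tree expansions of iterative algorithms are standard in message passing \cite{BLM15}. Moment matching along a hidden direction, and its duality with $L^1$ approximation, come from statistical query lower bounds \cite{DKS17,DKPZ21}. The logarithmic rate of approximation under exponential weights is classical \cite{FGR78}, and we use Meixner--Pollaczek polynomials as in \cite{BK25}. Lemma~\ref{lem:cavity} is a cavity argument of the kind used for generalized linear models \cite{BKM19}. Directions that become visible one after another also occur in staircase functions \cite{ABM22}.

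\section{Preliminaries}

We write $\theta(v,w)$ for the angle between two vectors and $\err(h)=\Pr[h(x)\ne y]$. Thus $\E[yh(x)]=1-2\err(h)$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $d$ or on the instance. The next fact is proved in Appendix~\ref{app:moments}.

\begin{fact}\label{fact:moments}
Let $\mathcal D_x\in\F_p(U,R)$ with $p\in\{1,2\}$. There is $C=C(U)$ such that, for $N\ge1$, unit vectors $v_1,\dots,v_N$, a vector $w\ne0$ and $H\in L^1(\R)$,
\[
\E\prod_i|\ip{v_i}x|\le(CN^{1/p})^N,\qquad
\E\Big[|H(\ip wx)|\prod_i|\ip{v_i}x|\Big]\le\frac{\|H\|_1}{\|w\|}(CN^{1/p})^N .
\]
Moreover, $\ip{v_1}x$ has density at most $Ce^{-|s|/C}$, and $\Pr[h_{v_1}(x)\ne h_w(x)]\le C\theta(v_1,w)$.
\end{fact}

\paragraph{A band-limited sigmoid.} Let
\[
K(z)=\frac3{8\pi}\Big(\frac{\sin(z/4)}{z/4}\Big)^4,\qquad S(z)=2\int_0^zK,\qquad K_\sigma(s)=\frac{K(s/\sigma)}\sigma .
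\]
The kernel $K$ is an even probability density of finite variance, so $S-\sign$ is integrable. Also $K(z)=\int_{-1}^1e^{i\xi z}\widehat K(\xi)\,d\xi$ with $|\widehat K|\le1/(2\pi)$. By Bernstein's inequality \cite[Chapter 11]{Boa54}, differentiation does not increase the $L^1$ or $L^\infty$ norm of such a function. Hence
\begin{equation}\label{eq:bernstein}
\|F^{(N)}\|_1\le2,\qquad\|F^{(N)}\|_\infty\le2\qquad\text{for }F\in\{K,S\}\text{ and }N\ge1 .
\end{equation}

\paragraph{Trees.} Let $T$ be a rooted tree with $|T|$ vertices, and let $T_1,\dots,T_r$ be the subtrees at the children of its root, where $r\ge0$. Define
\[
v_T=\E\Big[yx\prod_{i=1}^r\ip{v_{T_i}}x\Big],\qquad s_T=\E\Big[y\prod_{i=1}^r\ip{v_{T_i}}x\Big].
\]
By Fact~\ref{fact:moments}, both are bounded in terms of $|T|$ and $U$. Note that $\ip{v_T}{v_{T'}}=s_{T''}$, where $T''$ is obtained by attaching $T'$ below the root of $T$. Let $\mathcal V(k,B)$ be the set of vectors $\sum_{|T|\le k}a_Tv_T$ with $\sum|a_T|\le B$.

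\section{Main Structural Result: Small Trees Span the Target}

Throughout this section $\mathcal D_x\in\F_p(U,R)$ with $p\in\{1,2\}$, and $\beta=1-2\eta$.

\subsection{Gradient descent on the population}

For a unit vector $w$, let $g_\sigma(w)=\E[yxK_\sigma(\ip wx)]$. This is the negative gradient of the surrogate loss $\frac12\E[1-yS(\ip wx/\sigma)]$. By Fact~\ref{fact:moments}, $\|g_\sigma(w)\|\le G-1$ for some $G=G(U)\ge1$.

\begin{lemma}[After \cite{DKTZ20}]\label{lem:landscape}
There is $c=c(U,R)\in(0,1]$ with the following property. Let $w^*=\cos\theta\,w+\sin\theta\,u$, where $w,u$ are orthonormal and $0<\theta<\pi/2$. If $\sigma\le c\sqrt\beta\sin\theta$, then $\ip{g_\sigma(w)}u\ge2c\beta$.
\end{lemma}

\begin{proof}
With $s=\ip wx$ and $t=\ip ux$,
\[
\ip{g_\sigma(w)}u=\E\big[(1-2\eta(x))\sign(s\cos\theta+t\sin\theta)\,t\,K_\sigma(s)\big].
\]
The integrand is negative only where $|t|\le|s|\cot\theta$. This region contributes at least $-U\cot^2\theta\int s^2K_\sigma(s)\,ds\ge-C\sigma^2/\sin^2\theta$. If $\sigma\le R\sin\theta/8$, the integrand is at least $\beta RK(1)/(4\sigma)$ on the rectangle $|s|\le\sigma$, $R/4\le t\le R/2$. The rectangle has probability at least $R\sigma/(2U)$. The total is thus at least $\beta R^2K(1)/(8U)-C\sigma^2/\sin^2\theta$.
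\end{proof}

\begin{lemma}[Inexact descent]\label{lem:descent}
There are $q\in(0,1)$ and $\sigma_0,\delta\in(0,1]$, depending only on $U,R,\eta$, with the following property. Put $\sigma_m=\sigma_0q^m$ and consider the iteration
\[
w_0=\E[yx],\qquad w_{m+1}=w_m+\lambda_m\|w_m\|\tilde g_m,
\]
where $\tilde g_m$ is any vector within $\delta$ of $g_{\sigma_m}(w_m/\|w_m\|)$. Then $c\beta\le\|w_0\|\le1$, and the steps $\lambda_m\in[0,1]$ can be chosen so that $\theta_m=\theta(w_m,w^*)$ is acute and
\[
\sin\theta_m\le q^m,\qquad\|w_{m+1}-w_m\|\le q^m\|w_m\|/2\qquad\text{for all }m.
\]
For the standard Gaussian and small $\eta$, one can take $q=C\eta\le1/2$ and $\delta=\eta$, with $C$ and $\sigma_0$ absolute.
\end{lemma}

\begin{proof}
Isotropy gives $\|w_0\|\le1$. Also $\ip{w_0}{w^*}\ge\beta\,\E|\ip{w^*}x|\ge c\beta$, where we decrease the constant $c$ of Lemma~\ref{lem:landscape} if necessary. Set
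\[
\delta=c\beta,\qquad q^2=1-\delta^3/(2G^2),\qquad \sigma_0=cq\sqrt\beta .
\]
The angles will not increase, so $\cos\theta_m\ge\delta$ throughout.

At step $m$, write $w=w_m/\|w_m\|$, $\theta=\theta_m$ and $w^*=\cos\theta\,w+\sin\theta\,u$. If $\sin\theta\le q^{m+1}$, take $\lambda_m=0$. Otherwise Lemma~\ref{lem:landscape} gives $\ip{\tilde g_m}u\ge\delta$, and $\|\tilde g_m\|\le G$. Take $\lambda_m=\delta\sin\theta/(2G^2)$. Then $\|\lambda_m\tilde g_m\|\le q^m/2$, and
\[
\|w^*-\cos\theta\,(w+\lambda_m\tilde g_m)\|^2=\|\sin\theta\,u-\lambda_m\cos\theta\,\tilde g_m\|^2
\le\sin^2\theta\Big(1-\frac{\delta^2\cos\theta}{2G^2}\Big).
\]
So $\theta_{m+1}$ is acute and $\sin\theta_{m+1}\le q\sin\theta$.

For the Gaussian we maintain $\tan\theta_m\le\sigma_m$, where $\sigma_0$ is a small absolute constant. For small $\eta$ this holds at $m=0$, because $\|w_0-\sqrt{2/\pi}\,w^*\|\le2\eta$. If $\theta=0$, take $\lambda_m=0$. Otherwise let $g^0$ be the value of $g_{\sigma_m}(w)$ for noiseless labels. Fact~\ref{fact:moments} gives $\|\tilde g_m-g^0\|\le C\eta$. By independence of orthogonal coordinates, $g^0=\mu u+\mu'w$. With $\varphi$ the density of $s\sim N(0,1)$,
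\[
\mu=\E[2\varphi(s\cot\theta)K_{\sigma_m}(s)]\ge c\tan\theta/\sigma_m,\qquad|\mu'|\le\E[|s|K_{\sigma_m}(s)]\le C\sigma_m .
\]
The first inequality comes from the range $|s|\le\tan\theta$. Take $\lambda_m=\tan\theta/(\mu-\mu'\tan\theta)$, which lies in $(0,C\sigma_m]$. Then $w+\lambda_mg^0=(1+\lambda_m\mu')w^*/\cos\theta$, with $1+\lambda_m\mu'\ge1/2$. Hence $\theta_{m+1}$ is acute and $\tan\theta_{m+1}\le C\eta\sigma_m$. Finally, $\|\lambda_m\tilde g_m\|\le C\sigma_0q^m\le q^m/2$.
\end{proof}

\subsection{Polynomial approximation along the trajectory}

\begin{definition}
A tuple $(u_0,\dots,u_m)$ is a \emph{$(q,M)$-chain} if $\sum_{i\ge j}\|u_i\|\le Mq^{j-1}$ for every $j$, and every point of the polygonal path through $u_0,\ u_0+u_1,\ \dots,\ u_0+\dots+u_m$ has norm in $[1/M,M]$.
\end{definition}

\begin{lemma}\label{lem:approx}
Let $F\in\{K,S\}$ and $\sigma=\sigma_0q^m$. There is a polynomial $P$, independent of $d$ and of the instance, such that for every $(q,M)$-chain $(u_0,\dots,u_m)$ with sum $w$ and every unit vector $v$,
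\[
\E\Big[(1+|\ip vx|)\,\big|P(\ip{u_0}x,\dots,\ip{u_m}x)-F(\ip wx/\sigma)\big|\Big]\le\delta\sigma .
\]
\begin{enumerate}
\item[(a)] If $p=1$, its total degree is at most $\exp(Cq^{-m})$, with $C$ independent of $m$.
\item[(b)] If $p=2$, its degree in variable $j$ is at most $Dq^{-2(m-j)}$. Here $D=C(q^{-2}+\log(1/\delta))$, and $C\ge1$ is bounded in terms of $U$, $M$, $1/\sigma_0$ and $1/(1-q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $W(s)=1/(2\cosh(\pi s/2))$. This density has moment generating function $1/\cos a$. Define polynomials $P_n$ of degree $n$ by
\[
\sum_nP_n(s)t^n=(1+t^2)^{-1/2}e^{s\arctan t}.
\]
The product of these series at $t$ and $t'$ has $W$-mean $1/(1-tt')$, so the $P_n$ are orthonormal. Setting $t=i\tanh\xi$ gives $e^{i\xi s}=(\cosh\xi)^{-1}\sum_n(i\tanh\xi)^nP_n(s)$. Thus projecting $e^{i\xi s}$ on degrees below $N$ leaves an $L^2(W)$ error of exactly $|\tanh\xi|^N$.

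By Fact~\ref{fact:moments}, $s=\ip wx/A$ has density at most $CW$ for some $A=A(U,M)$. Put $z=As/\sigma$, and use
\[
K(z)=\int_{-1}^1e^{i\xi z}\widehat K(\xi)\,d\xi,\qquad S(z)=2\int_{-1}^1\frac{e^{i\xi z}-1}{i\xi}\widehat K(\xi)\,d\xi .
\]
We have $|\tanh a|\le\min(|a|,1-e^{-2|a|})$. So the projection of $F(As/\sigma)$ on degrees below $N$ has $L^2(W)$ error at most $C(A/\sigma)\exp(-(N-1)e^{-2A/\sigma})$. Take $N=\lceil\exp(Cq^{-m})\rceil$ and apply Cauchy--Schwarz.

(b) Let $z_j=\ip{u_j}x/\sigma$ and $D_j=\lceil Dq^{-2(m-j)}\rceil$. Let $\Lambda_j=\sum_{i\ge j}\|u_i\|/\sigma$, so that $\Lambda_j\le(M/\sigma_0)q^{j-1-m}$. We expand in $z_m$, then in $z_{m-1}$, and so on:
\[
F_j=\sum_{l_j<D_j,\dots,l_m<D_m}F^{(l_j+\dots+l_m)}(z_0+\dots+z_{j-1})\prod_{i\ge j}\frac{z_i^{l_i}}{l_i!}.
\]
Then $F_{m+1}=F(\ip wx/\sigma)$, and $P=F_0$ is a polynomial of the stated degrees.

By Taylor's theorem, $F_{j+1}-F_j$ is a sum over the indices with $l_j=D_j$ and $l_i<D_i$ for $i>j$. Each summand is an average over $\tau\in[0,1]$ of
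\[
F^{(N)}(z_0+\dots+z_{j-1}+\tau z_j)\prod_{i\ge j}\frac{z_i^{l_i}}{l_i!},\qquad N=\sum_{i\ge j}l_i .
\]
For $j\ge1$, the argument of $F^{(N)}$ is $\ip{w'}x/\sigma$ for a point $w'$ on the path. The $L^1$ bound in \eqref{eq:bernstein}, Fact~\ref{fact:moments} and the multinomial theorem give
\[
\E\big[(1+|\ip vx|)|F_{j+1}-F_j|\big]\le M\sigma\sum_{N\ge D_j}\frac{(C\Lambda_j\sqrt N)^N}{N!}\le2M\sigma\,2^{-D_j}.
\]
The last step holds because our choice of $D$ ensures $D_j\ge(2eC\Lambda_j)^2$. For $j=0$, the $L^\infty$ bound gives the same estimate without the factor $M\sigma$. Since $2^{-D_j}\le2^{-D}q^{m-j}$, the total error is at most $2^{1-D}\sigma(M/(1-q)+1/\sigma_0)\le\delta\sigma$.
\end{proof}

\subsection{From polynomials to trees}

Fix $q,\sigma_0,\delta$ from Lemma~\ref{lem:descent}, and let $M=2e^{2/(1-q)}/(1-q)$. We always apply Lemma~\ref{lem:approx} with $4M$ in place of $M$. Using its constants, define $k_0=1$ and
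\[
k_{m+1}=1+\exp(Cq^{-m})k_m\quad(p=1),\qquad k_{m+1}=1+D\sum_{j\le m}q^{-2(m-j)}k_j\quad(p=2).
\]
In the second case $k_{m+1}=1+Dk_m+q^{-2}(k_m-1)$. Therefore
\begin{equation}\label{eq:sizes}
k_{m+1}\le\exp(C'q^{-m})\quad(p=1),\qquad k_m\le(D+q^{-2})^m\quad(p=2).
\end{equation}

\begin{proposition}[Small trees suffice]\label{prop:structure}
For every $m$ there is $B$, independent of $d$ and of the instance, such that some $(q,M)$-chain with $u_j\in\mathcal V(k_j,B)$ satisfies $\theta(u_0+\dots+u_m,w^*)\le2q^m$.
\end{proposition}

\begin{proof}
We run the iteration of Lemma~\ref{lem:descent}. At stage $m$, put $u_0=w_0/\|w_m\|$ and $u_j=(w_j-w_{j-1})/\|w_m\|$. Any two points on the path of the iterates have norms within a factor $\prod_i\frac{1+q^i/2}{1-q^i/2}\le e^{2/(1-q)}$ of each other. So $(u_0,\dots,u_m)$ is a $(q,M)$-chain, and $\|w_m\|$ is bounded above and below. The angle bound follows from the lemma.

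It remains to choose the vectors $\tilde g_m$. The vector $w_0$ is $v_T$ for the one-vertex tree. Suppose that $u_j\in\mathcal V(k_j,B)$ for $j\le m$. Let $P$ be the polynomial of Lemma~\ref{lem:approx} for $F=K$, and set
\[
\tilde g_m=\sigma_m^{-1}\,\E\big[yx\,P(\ip{u_0}x,\dots,\ip{u_m}x)\big].
\]
This is within $\delta$ of $g_{\sigma_m}(w_m/\|w_m\|)$. By multilinearity, a monomial with exponents $(l_j)$ contributes a bounded combination of vectors $v_T$ with $|T|\le1+\sum_jl_jk_j\le k_{m+1}$. Increasing $B$ completes the induction.
\end{proof}

\section{Main Algorithmic Result: Proof of Theorem~\ref{thm:upper}}

\begin{lemma}[Estimating tree statistics]\label{lem:trees}
Fix $k\ge1$ and $\tau>0$. With $n=O(d^{1-1/(2k)})$ examples and $O(nd)$ operations, one can estimate all $s_T$ with $|T|\le k$ within $\tau$, with probability $9/10$.
\end{lemma}

\begin{proof}
Let $b=\lceil d^{1-1/(2k)}\rceil$ and $\nu=d/b$, so that $1\le\nu^k\le\sqrt d$. Give each vertex of $T$ its own batch of $b$ examples. Working up from the leaves, replace each expectation in the definitions of $v_T$ and $s_T$ by the average over that batch. The resulting estimates $\hat v_T,\hat s_T$ are unbiased. We show that $\E\hat s_T^2\le C$. The lemma then follows by averaging a constant number of independent copies and applying Chebyshev's inequality.

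Let $(x,y),(x',y')$ be independent examples. For each fixed $j$, Fact~\ref{fact:moments} and Minkowski's inequality give
\[
\|x^\top Ax\|_{L^j}\le C\tr A\quad(A\succeq0),\qquad\|x^\top Ax'\|_{L^j}\le C\|A\|_F .
\]
For the second bound, condition on $x'$ and then apply the first to $A^\top A$. We use these with H\"older's inequality. Let $\Sigma_T=\E[\hat v_T\hat v_T^\top]$. By independence of the batches,
\[
\Sigma_T=\frac1b\,\E\Big[xx^\top\prod_ix^\top\Sigma_{T_i}x\Big]+\Big(1-\frac1b\Big)\E\Big[yy'xx'^\top\prod_ix^\top\Sigma_{T_i}x'\Big].
\]
The first term has operator norm at most $(C/b)\prod_i\tr\Sigma_{T_i}$. The second expectation is the second moment matrix of $\E[\hat v_T\mid\hat v_{T_1},\dots,\hat v_{T_r}]$, a vector of norm at most $C\prod_i\|\hat v_{T_i}\|$. So its trace is at most $C\prod_i\tr\Sigma_{T_i}$. By induction, $\tr\Sigma_T\le C\nu^{|T|}$.

The first term therefore has Frobenius norm at most $C\sqrt d\,\nu^{|T|-1}/b=C\nu^{|T|}/\sqrt d\le C$. Pairing the second term with a matrix of unit Frobenius norm bounds its Frobenius norm by $C\prod_i\|\Sigma_{T_i}\|_F$. By induction, $\|\Sigma_T\|_F\le C$. The same expansion for the scalar gives
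\[
\E\hat s_T^2\le\frac Cb\prod_i\tr\Sigma_{T_i}+C\prod_i\|\Sigma_{T_i}\|_F\le C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $m$ be least with $q^m\le c\epsilon$, for a small $c=c(U,R,\eta)$. Let $B$ be given by Proposition~\ref{prop:structure}, and let $P$ be the polynomial of Lemma~\ref{lem:approx} for $F=S$. A tuple with $u_j\in\mathcal V(k_j,B)$ is described by a coefficient vector $a$ in a compact set that does not depend on $d$. Consider its Gram matrix and its score
\[
J(a)=\E\big[y\,P(\ip{u_0}x,\dots,\ip{u_m}x)\big].
\]
Both are fixed polynomials in $a$ and in the bounded numbers $s_T$ with $|T|\le2k_{m+1}$. The algorithm is as follows.
\begin{enumerate}
\item Estimate these numbers $s_T$ within $\tau$, using Lemma~\ref{lem:trees}.
\item For each $a$ in a $\tau$-net, compute the plug-in Gram matrix and the plug-in score $\hat J(a)$.
\item Keep $a$ if the norms computed from this matrix satisfy the definition of a $(q,2M)$-chain. Negative squared norms are read as zero.
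\item Output $(1-\max\hat J(a))/2$, where the maximum is over the vectors kept.
\end{enumerate}

Take $\tau$ small, independently of $d$, and suppose that Step 1 succeeds. Then every tuple kept is a true $(q,4M)$-chain. Its sum $w$ satisfies $\E|S(\ip wx/\sigma_m)-h_w(x)|\le C\sigma_m$, since $\ip wx$ has bounded density. By Lemma~\ref{lem:approx},
\begin{equation}\label{eq:score}
|\hat J(a)-(1-2\err(h_w))|\le\epsilon .
\end{equation}
In particular $\hat J(a)\le1-2\opt+\epsilon$. Conversely, the net point nearest to the chain of Proposition~\ref{prop:structure} is kept. By Fact~\ref{fact:moments} it has $\err(h_w)\le\opt+\epsilon/2$. So the output is within $\epsilon$ of $\opt$.

The algorithm uses $O(d^{1-1/(4k_{m+1})})$ examples. By \eqref{eq:sizes}, $k_{m+1}\le e^{C/\epsilon}$ when $p=1$. When $p=2$, we get $k_{m+1}\le C\epsilon^{-\kappa}$ with $\kappa=\log(D+q^{-2})/\log(1/q)$. For the Gaussian and small $\eta$, we have $q=C\eta$ and $D=O(q^{-2})$ with absolute constants. Hence $\kappa=2+O(1/\log(1/\eta))$.
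\end{proof}

\begin{corollary}[Clean error from noisy labels]\label{cor:clean}
Given oracle access to $h:\R^d\to\{\pm1\}$, one can estimate $\Pr[h(x)\ne h_{w^*}(x)]$ within $\epsilon$, with a sample bound of the form in Theorem~\ref{thm:upper}.
\end{corollary}

\begin{proof}
Run the algorithm at accuracy $\epsilon'=c\beta\epsilon$. By \eqref{eq:score}, the maximizing tuple has $\err(h_w)\le\opt+2\epsilon'$. Hence $\Pr[h_w\ne h_{w^*}]\le2\epsilon'/\beta$. Now estimate its score again, replacing the label at the root of every tree by $h(x)$. Lemma~\ref{lem:trees} uses only that labels are $\pm1$, so this gives $\E[h(x)h_w(x)]$ within $\epsilon'$. Taking a median of repetitions restores the confidence.
\end{proof}

\section{Lower Bounds}

\subsection{Hidden directions}

Take $m+1$ disjoint blocks of $d'=\lfloor d/(m+1)\rfloor$ coordinates. Let $u_0,\dots,u_m$ be independent uniform unit vectors, one in each block, and write $z_j=\ip{u_j}x$. Let $\mathcal G$ be the law of a standard Gaussian $x$ with an independent uniform label. We compare two models. Given $u=(u_j)$, the examples in each are independent with density $A_+(z,y)$ or $A_-(z,y)$ relative to $\mathcal G$. The functions $A_\pm$ are bounded and do not depend on $d$.

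A \emph{mixed sample} $Z$ consists of at most $n$ examples that share $u$, each drawn from a prescribed one of $A_+$ and $A_-$. Let $u,u'$ be independent draws from the posterior given $Z$, and put $Q_j=\ip{u_j}{u'_j}$. Let $\omega_{j,r}$ be the maximum of $\|Q_j\|_{L^r}$ over mixed samples. Write $z'_j=\ip{u'_j}x$. For a function $H$ with orthonormal Hermite coefficients $\widehat H(\alpha)$, we have the standard identity \cite[Chapter 11]{OD14}
\begin{equation}\label{eq:mehler}
\E_{x\sim\mathcal N}[H(z)H(z')]=\sum_\alpha\widehat H(\alpha)^2\prod_jQ_j^{\alpha_j}.
\end{equation}

\begin{lemma}\label{lem:hybrid}
Suppose that, for each $y$, the Hermite coefficients of $H=A_+-A_-$ vanish when $\alpha_m<k$. Then the laws of $n$ examples in the two models, averaged over $u$, are within total variation $Cn\,\omega_{m,k}^{k/2}$.
\end{lemma}

\begin{proof}
Change the examples from $A_+$ to $A_-$ one at a time. At each step, let $Z$ denote the other $n-1$ examples. The $L^1$ distance between the two consecutive laws is
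\[
\E_Z\big\|\E[H(z,y)\mid Z]\big\|_{L^1(\mathcal G)}\le\Big(\E_{Z,u,u'}\E_{\mathcal G}[H(z,y)H(z',y)]\Big)^{1/2}\le C\big(\E|Q_m|^k\big)^{1/2},
\]
by Cauchy--Schwarz and \eqref{eq:mehler}.
\end{proof}

If the values of $\opt$ in the two models differ by more than $2\epsilon$, a successful estimator requires total variation at least $1/3$.

\subsection{One direction: Proof of Theorem~\ref{thm:tails}}

For a distribution $\mu$ on $\R$, let $\Delta_k(\mu)=\inf_{\deg P<k}\E_\mu|\sign-P|$.

\begin{lemma}\label{lem:one}
Let $\mu$ have a bounded density relative to $N(0,1)$. Suppose that $\F$ contains all rotations of $\mu\times N(0,I_{d-1})$. If $\eta\Delta_k(\mu)>2\epsilon$, then $\Gamma_\F(\eta,\epsilon)\le4/k$.
\end{lemma}

\begin{proof}
We may assume $k>4$. By Hahn--Banach, there is $h_0$ with $|h_0|\le1$ that is $\mu$-orthogonal to degrees below $k$ and has $\E_\mu[h_0\sign]=\Delta_k(\mu)$. Take $m=0$, let $z\sim\mu$, and let
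\[
\E[y\mid x]=(1-\eta)\sign(z)\pm\eta h_0(z).
\]
Both models have flip probabilities in $[0,\eta]$. Their values of $\opt$ differ by $\eta\Delta_k(\mu)$, and Lemma~\ref{lem:hybrid} applies.

The joint law of $(u,Z)$ has density at most $C^n$ relative to the law in which the examples come from $\mathcal G$ independently of $u$. Under the latter law, a vector $u'$ generated from $Z$ is independent of $u$. The spherical cap bound therefore gives
\[
\Pr[|Q_0|>t]\le2C^ne^{-dt^2/2}.
\]
Thus $\omega_{0,k}\le C\sqrt{n/d}$, and the total variation is at most $Cn(n/d)^{k/4}$. This tends to zero when $n=O(d^{1-4/k})$.
\end{proof}

The following estimates are classical in nature. Appendix~\ref{app:approx} gives short proofs.

\begin{lemma}\label{lem:delta}
For large $k$, we have $\Delta_k(N(0,1))\ge c/\sqrt k$ and $\Delta_k(W)\ge c/\log k$, where $W(s)=1/(2\cosh(\pi s/2))$. If $\mu_p\propto e^{-|s|^p}$ with $p<1$, then $\inf_k\Delta_k(\mu_p)>0$.
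\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
For the Gaussian, combine the two lemmas with $k=\lfloor c\eta^2/\epsilon^2\rfloor$. Here and below, bounded values of $k$ are absorbed in $C$.

For $W$ and $\mu_p$, condition on $[-T,T]$ and rescale to unit variance. The density relative to $N(0,1)$ is then bounded. Rescaling does not change $\Delta_k$. As $T\to\infty$, the truncated $L^1$ norms converge uniformly on the unit sphere of the finite-dimensional space spanned by $\sign$ and the polynomials of degree below $k$. So truncation at a large $T=T(k)$ preserves at least half of $\Delta_k$.

For $W$, the resulting marginals are isotropic and log-concave, and we take $k=\lfloor e^{c\eta/\epsilon}\rfloor$. For $\mu_p$, they lie in $\F_p(U,R)$ with $U,R$ independent of $T\ge1$ (Appendix~\ref{app:moments}). Every $k$ is then allowed once $\epsilon\le c_p\eta$.
\end{proof}

\subsection{Noise that hides every scale}

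Let $z\sim N(0,I_{m+1})$ and $\ell(z)=\sum_{j=0}^m2^{-j}z_j$.

\begin{lemma}\label{lem:construction}
For every integer $L\ge2$ there is $B$ such that, for every $m\ge1$, some function $F(z)$ satisfies $1/2\le F\sign(\ell)\le B$ and
\begin{equation}\label{eq:hide}
\E[F\,z_j\,z_{j-1}^i\mid z_0,\dots,z_{j-2}]=0\qquad(1\le j\le m,\ 0\le i<L).
\end{equation}
\end{lemma}

We start from $\sign(\ell)$ and add one correction for each $j$. The corrections will not interfere with one another, and the $j$th is concentrated where $|\ell|$ is of order $2^{-j}$. We first build a single correction. For $s\in\R$ and $v\in[1,2]$, put
\[
r_i(s,v)=\E[\sign(s+a+t/2)\,t\,a^i],\qquad a\sim N(0,1),\ t\sim N(0,v)\text{ independent}.
\]
These functions are continuous. Since $\E[ta^i]=0$, they satisfy $|r_i(s,v)|\le Ce^{-cs^2}$.

\begin{claim}\label{clm:packet}
There are $B_0,\rho>0$, depending only on $L$, and functions $\psi^+_{s,v}(a,b)$, $\psi^0_{s,v}(a,b)$, measurable in all variables, with the following properties. Write $\lambda=s+a+b/2$ and $\psi=\psi^++\psi^0$.
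\begin{enumerate}
\item[(i)] For $(a,b)\sim N(0,I_2)$, we have $\E\psi=\E[\psi\lambda]=0$ and $\E[\psi\,b\,a^i]=-r_i(s,v)$ for $i<L$.
\item[(ii)] $\psi^+$ vanishes where $|\lambda|<\rho$, and $0\le\psi^+\sign(\lambda)\le B_0/|\lambda|$.
\item[(iii)] $\psi^0$ vanishes where $|\lambda|<1$, and $|\psi^0|\le1/(12|\lambda|)$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $\Phi(a,b)=(1,a,b,ba,\dots,ba^{L-1})\in\R^{L+2}$. Condition (i) says that
\[
\E[\psi\Phi]=\xi(s,v):=(0,\ r_0/2,\ -r_0,\dots,-r_{L-1}).
\]
The coordinates of $\Phi$ are linearly independent on any disc. So every vector $\xi$ equals $\E[\psi\Phi]$ for a function $\psi$ supported on that disc and linear in $\xi$, with $|\psi|\le C\|\xi\|$. For $|s|$ above some $s_{\max}$, take $\psi^+=0$ and let $\psi^0$ be this function for the unit disc. The decay of $r_i$ gives (iii).

Now fix $(s,v)$ with $|s|\le s_{\max}$, and fix a closed disc inside $\{2\le\lambda\le3\}$. On the line $\lambda=0$, the values of $\Phi$ lie in the hyperplane $s\xi_1+\xi_2+\xi_3/2=0$. They span it, because the $L+1$ polynomials $1$ and $(s+a)a^i$, $i<L$, are linearly independent. This hyperplane contains $\xi(s,v)$. Hence $\xi(s,v)=\sum_lc_l\Phi(p_l)$ for finitely many points $p_l$ on the line.

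Near each $p_l$, choose a small closed disc that misses the line and lies on the side where $\lambda$ has the sign of $c_l$. Let $\psi^+$ be the sum of the indicators of these discs, scaled to have means $c_l$. By shrinking the discs toward the points $p_l$, we make $\xi(s,v)-\E[\psi^+\Phi]$ as small as we wish. We supply this difference by a function $\psi^0$ on the fixed disc with $|\psi^0|\le1/100$.

The same $\psi^+$, with $\psi^0$ adjusted linearly, works in a neighborhood of $(s,v)$. Finitely many such neighborhoods cover $[-s_{\max},s_{\max}]\times[1,2]$. This gives uniform constants and a measurable choice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:construction}]
Let $s_j=\sum_{i\le j-2}2^{j-1-i}z_i$ and $t_j=\sum_{i\ge j}2^{j-i}z_i$. Then $2^{j-1}\ell=s_j+z_{j-1}+t_j/2$, and for $j\le m$ the variance $v_j$ of $t_j$ lies in $[1,2]$. We will arrange that
\begin{equation}\label{eq:hide2}
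\E[F\,t_j\,z_{j-1}^i\mid z_0,\dots,z_{j-2}]=0\qquad(1\le j\le m,\ 0\le i<L).
\end{equation}
This implies \eqref{eq:hide}. Indeed, $z_j=t_j-t_{j+1}/2$ with $t_{m+1}=0$, and condition $j+1$ with $i=0$ gives $\E[Ft_{j+1}\mid z_0,\dots,z_{j-1}]=0$.

For $\varrho>0$, let $\chi_j^\varrho$ be the indicator of the event $\{|z_{j+l}|\le\varrho l/2\text{ for }1\le l\le m-j\}$, divided by its probability. That probability is bounded below in terms of $\varrho$ alone. Define
\[
\psi_j=\psi^+_{s_j,v_j}(z_{j-1},z_j)\,\chi_j^\rho+\psi^0_{s_j,v_j}(z_{j-1},z_j)\,\chi_j^1,\qquad F=\sign(\ell)+\sum_{j=1}^m\psi_j .
\]
Let $\Pi$ be an absolute upper bound on all $\chi_j^1$. The proof of Claim~\ref{clm:packet} works with any positive constant in place of $1/12$, and we use it with $1/(12\Pi)$.

\emph{The bounds.} Put $\lambda_j=s_j+z_{j-1}+z_j/2$. On the support of a term with factor $\chi_j^\varrho$,
\[
|2^{j-1}\ell-\lambda_j|\le\frac\varrho4\sum_{l\ge1}l2^{-l}=\frac\varrho2\le\frac{|\lambda_j|}2 .
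\]
So $\lambda_j$ has the sign of $\ell$, and $\varrho/2\le2^{j-1}|\ell|\le\frac32|\lambda_j|$. At any point $z$, the sum of $1/|\lambda_j|$ over the nonzero terms of one type is therefore bounded by a geometric series with sum at most $6/\varrho$. The $\psi^0$ terms total at most $1/2$ in absolute value. The $\psi^+$ terms have the sign of $\ell$, and their total is bounded independently of $m$.

\emph{The moments.} We compute the contribution of $\psi_j$ to condition $j'$ of \eqref{eq:hide2}.
\begin{itemize}
\item If $j'>j$, it is zero, since negating $(z_{j'},\dots,z_m)$ preserves $\psi_j$ and negates $t_{j'}$.
\item If $j'=j$, it is $-r_i(s_j,v_j)$, since the factors $\chi_j^\varrho$ are even and have mean one. This cancels the contribution of $\sign(\ell)$.
\item If $j'<j$, condition on $z_0,\dots,z_{j-2}$. Then $t_{j'}z_{j'-1}^i$ is an affine function of $\ell$. By (i) and evenness, both $\psi_j$ and $\psi_j\ell$ have conditional mean zero. So the contribution is zero.\qedhere
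\end{itemize}
\end{proof}

\subsection{Many directions: Proof of Theorem~\ref{thm:noise}}

\begin{lemma}[Overlap recursion]\label{lem:cavity}
Let $A_\pm=1+yF_\pm(z)$, where $|F_\pm|\le1/2$ and both functions satisfy \eqref{eq:hide}. Let $r$ be even and $n\le d'/4$. Then
\[
\omega_{j,r}\le C\Big(d^{-1/2}+\frac nd\,\Omega_{j,r}\Big),\qquad\text{where }\ \Omega_{0,r}=1\ \text{ and }\ \Omega_{j,r}=\omega_{j-1,rL}^L+\sum_{i\ge j}\omega_{i,r}\ \text{ for }j\ge1 .
\]
The constant $C$ depends only on $r$ and $m$.
\end{lemma}

\begin{proof}
Fix the size and the pattern of a mixed sample $Z$. Let $X$ be the matrix whose rows are block $j$ of its examples. This matrix has independent standard Gaussian entries. Put $\zeta=Xu_j$, $\zeta'=Xu'_j$ and $N=(XX^\top)^{-1}$. Then $Q_j$ is the sum of $\zeta^\top N\zeta'$ and the inner product of the projections of $u_j,u'_j$ on $\ker X$. The posterior is invariant under rotations of $\ker X$, which has dimension at least $d'/2$. So the second summand has $L^r$ norm $O(d^{-1/2})$.

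The first summand is at most $1$ in absolute value. The least singular value of $X$ is at least $\sqrt{d'}/4$, except with probability $e^{-d'/32}$ \cite{DS01}. When it is,
\[
\E[(\zeta^\top N\zeta')^r\mid Z]=\ip{Y}{N^{\otimes r}Y}\le(16/d')^r\|Y\|^2,\qquad Y=\E[\zeta^{\otimes r}\mid Z].
\]
It thus suffices to prove $\E\|Y\|^2\le C(n\Omega_{j,r}+\sqrt n)^r$.

Consider an entry of $Y$ that involves a set $I$ of examples, with multiplicities $e_i$. Let $Z_{-I}$ be the remaining examples. Let $z^{(i)}$ be the vector $z$ for example $i$, and let $F_i\in\{F_+,F_-\}$ be its prescribed function. By Bayes' rule, the entry is
\[
\frac{\E_{u\mid Z_{-I}}\prod_{i\in I}(z_j^{(i)})^{e_i}\,(1+y_iF_i(z^{(i)}))}{\E_{u\mid Z_{-I}}\prod_{i\in I}(1+y_iF_i(z^{(i)}))}.
\]
The denominator is at least $2^{-r}$. It is also the conditional density, relative to $\mathcal G^I$, of the examples in $I$ given $Z_{-I}$. So the mean square of the entry is at most $2^r$ times the mean square of the numerator under $\mathcal G^I$. This equals
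\[
2^r\,\E\prod_{i\in I}\mathcal K_i,\qquad\mathcal K_i=\E_{x\sim\mathcal N}\big[(z_jz'_j)^{e_i}(1+F_i(z)F_i(z'))\big],
\]
where $u,u'$ are now posterior draws for the mixed sample $Z_{-I}$.

Always $|\mathcal K_i|\le C$. Suppose that $e_i=1$ and $j\ge1$. By \eqref{eq:hide}, a Hermite coefficient of $z_jF_i$ vanishes if $\alpha_j=\dots=\alpha_m=0$ and $\alpha_{j-1}<L$. So \eqref{eq:mehler} gives
\[
|\mathcal K_i|\le2\Big(|Q_{j-1}|^L+\sum_{l\ge j}|Q_l|\Big).
\]
Hence, for every $j$, an entry with exactly $t$ indices of multiplicity one has mean square at most $C\Omega_{j,r}^t$. There are at most $Cn^{t+(r-t)/2}$ such entries. Summing over $t\le r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Choose an integer $L\ge\max(2,2^\kappa)$, and let $F,B$ be given by Lemma~\ref{lem:construction}. As in Lemma~\ref{lem:one}, choose $h_0$ with $|h_0|\le1$ that is orthogonal to degrees below $6$ under $N(0,1)$ and has $\E[h_0\sign]>0$. By continuity, there is $c_0>0$ such that $\E[h_0(z_m)\sign(s+z_m)]\ge c_0$ for $|s|\le c_0$.

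Write $2^m\ell=s+z_m$. Here $s$ is a centered Gaussian, independent of $z_m$, with standard deviation at most $2^{m+1}$. Define
\[
F_\pm=\frac{F\pm\frac14\mathbf 1\{|s|\le c_0\}\,h_0(z_m)}{2B+1}.
\]
Both functions satisfy \eqref{eq:hide}, as one sees by integrating the added term over $z_m$ first. Also $1/(8B+4)\le F_\pm\sign(\ell)\le1/2$. Thus $\E[y\mid x]=F_\pm(z)$ defines Massart instances with a Gaussian marginal and $w^*\propto\sum_j2^{-j}u_j$. Their noise bound is given by $1-2\eta=1/(8B+4)$, which depends only on $L$. Their values of $\opt$ differ by at least $c_L2^{-m}$.

Let $\gamma=L^{-m}$ and $n=O(d^{1-\gamma})$. Put $\bar\omega_{j,r}=\max_{i\ge j}\omega_{i,r}$. We claim that, for every even $r$,
\[
\bar\omega_{j,r}=O\big(d^{-\min(1/2,\ \gamma L^j)}\big).
\]
For $j=0$ this follows from Lemma~\ref{lem:cavity}, because every $\Omega_{i,r}$ is at most $m+2$. For $j\ge1$, the lemma gives
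\[
\bar\omega_{j,r}\le C\big(d^{-1/2}+\bar\omega_{j-1,rL}^L\big)+C\frac nd\,\bar\omega_{j,r}.
\]
Since $n/d\to0$, the last term can be absorbed on the left. The claim follows by induction.

In particular $\omega_{m,6}=O(d^{-1/2})$. By Lemma~\ref{lem:hybrid}, the total variation between the two models is $O(nd^{-3/2})=o(1)$. Hence $\Gamma_{\mathcal N}(\eta,\epsilon)\le L^{-m}$ whenever $m\ge1$ and $c_L2^{-m}>2\epsilon$. For small $\epsilon$, the largest such $m$ gives $\Gamma_{\mathcal N}(\eta,\epsilon)\le C\epsilon^{\log_2L}\le C\epsilon^\kappa$. Larger $\epsilon$ are covered by increasing $C$.
\end{proof}

\appendix
\section{Omitted Technical Lemmas}

\subsection{Properties of bounded distributions}\label{app:moments}

\begin{proof}[Proof of Fact~\ref{fact:moments}]
By H\"older's inequality, we may take all $v_i$ equal to one vector $v$. Let $z$ be the projection of $x$ on a plane $V$ containing $v$ and $w$. Then $|\ip vx|\le\|z\|$ and
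\[
\|z\|^N\gamma_V(z)\le(CN^{1/p})^Ne^{-(\|z\|/U)^p/2}.
\]
The last factor has a bounded integral over the plane and over every line in it. This gives both moment bounds. The density bound follows by integrating $\gamma_V$ along lines. The disagreement bound follows by integrating it over two wedges in polar coordinates.
\end{proof}

\paragraph{The heavy-tailed marginals are bounded.}
Let $s$ have law $\mu_p$, truncated at $T\ge1$ and rescaled to unit variance. In a suitable orthonormal basis, every two-dimensional projection of the marginal in Lemma~\ref{lem:one} is $(as+bg_1,g_2)$. Here $a^2+b^2=1$, and $g_1,g_2$ are independent standard Gaussians. Uniformly in $T$, the densities of $s$ and $g_1$ are at most $Ce^{-2c|t|^p}$ everywhere and at least $c$ on $[-c,c]$.

Condition on whichever of $s,g_1$ has the smaller coefficient in absolute value. The other coefficient has absolute value in $[1/\sqrt2,1]$. Since $|t-t'|^p\ge|t|^p-|t'|^p$, the density of $as+bg_1$ is at most $C'e^{-c|t|^p}$. It is at least $c'$ near zero, because the conditioned variable is near zero with constant probability. Multiplying by the density of $g_2$ gives membership in $\F_p(U,R)$, with $U,R$ depending only on $p$.

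\subsection{Proof of Lemma~\ref{lem:delta}}\label{app:approx}

Let $\mu$ be the Gaussian density or $W$. Integration by parts and the Riemann--Lebesgue lemma give $\xi\,\E_\mu[\sign(s)\sin(\xi s)]\to2\mu(0)$ as $\xi\to\infty$. A best approximation $P$ of degree below $k$ has $\E_\mu|P|\le2$. For large $\xi$,
\[
\Delta_k(\mu)\ge c/\xi-|\E_\mu[P(s)\sin(\xi s)]| .
\]

\emph{The Gaussian.} Hypercontractivity \cite{OD14} gives $\|P\|_2\le3^k\|P\|_1\le2\cdot3^k$. The projection of $e^{i\xi s}$ on degrees below $k$ has squared norm $e^{-\xi^2}\sum_{j<k}\xi^{2j}/j!\le2^ke^{-\xi^2/2}$. With $\xi=3\sqrt k$, the subtracted term is at most $2(3\sqrt2e^{-9/4})^k\le2^{1-k}$.

\emph{The density $W$.} Its characteristic function is $1/\cosh\xi$. Differentiating shows that
\[
\E_W[P(s)\sin(\xi s)]=Q(t)\sqrt{1-t^2},\qquad t=\tanh\xi,
\]
for a real polynomial $Q$ of degree below $k$. The left side is at most $2$ in absolute value for every $\xi$. Schur's inequality \cite[Section 5.1]{BE95} states that $\max_{[-1,1]}|Q|\le k\max_{[-1,1]}|Q(t)|\sqrt{1-t^2}$. So the subtracted term is at most $2k/\cosh\xi$, which is at most $4/k$ for $\xi=2\log k$.

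\emph{The density $\mu_p$.} We use Stieltjes' classical example. Let $a=\tan(\pi p/2)$. The integral $\int_0^\infty s^je^{-(1+ia)s^p}ds$ is a positive multiple of $(1+ia)^{-(j+1)/p}$, so its argument is $-\pi(j+1)/2$. Hence $\int_0^\infty s^j\sin(as^p)e^{-s^p}ds$ vanishes for odd $j$ and is positive for $j=0$. The odd function $h_0(s)=\sign(s)\sin(a|s|^p)$ is therefore $\mu_p$-orthogonal to all polynomials. It follows that $\Delta_k(\mu_p)\ge\E_{\mu_p}[h_0\sign]>0$ for every $k$. \qed

\end{document}
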